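# Fully Online Matching with Renewal Arrivals and Hidden Patience Classes

Claude

*Autonomous unpublished manuscript*

We study edge-weighted fully online matching in the long run. Agents with i.i.d. types arrive according to an arbitrary renewal process and leave without notice. All distributions are known, and sojourn times have finite means. Each type may hide up to $m$ patience classes, each with a new-better-than-used sojourn distribution, such as an exponential or binomial one. We give a price-based algorithm whose competitive ratio is at least $1/(\sqrt m+\sqrt2)^2$, whatever the variances, and show that no online algorithm can guarantee more than $1/(m+1)$. The optimal ratio is therefore $(1+o(1))/m$ for every interarrival distribution. For $m=1$ the algorithm attains the optimal ratio $1/2$, extending a theorem for Poisson arrivals and exponential sojourn times. For arbitrary sojourn distributions, we show that the optimal ratio is exactly $1/(m+1)$ against a planner who foresees all arrivals and has an $m$-valued forecast of each sojourn time. Finally, if the type distribution varies periodically, algorithms that match only on arrival cannot guarantee $1/2$, even with fixed sojourn times.

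*Key words*: Fully Online Matching, Renewal Arrivals, Mixture Distributions, Competitive Ratio

## 1. Introduction

In the online matching problem of Karp et al. (1990), one side of the market is present throughout. In fully online matching (Huang et al. 2020), all agents come and go. Li, Wang and Yan (n.d., 2026) study a weighted stochastic version, in which types are drawn from a known distribution and each agent leaves after a hidden, type-dependent sojourn time. They treat two arrival processes: one agent per period, and a Poisson process. Their guarantee is a constant when the variance of the sojourn time is moderate, and it tends to zero as the coefficient of variation grows.

One simple cause of large variance is that agents who look alike belong to a few groups with very different patience.

**Ride-sharing.** Two riders may request the same trip, although one is comparing apps and the other has no alternative. Each group may have exponential patience. The platform sees only the mixture, whose coefficient of variation can be arbitrarily large.

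**Online Games.** A lobby holds casual visitors and committed players with the same rating. Players may also join in bursts, which neither of the two arrival processes above describes.

We ask what such hidden groups cost. *If each type conceals $m$ well-behaved patience classes, what is the optimal competitive ratio, and does it depend on the arrival process?* We show that the ratio is asymptotically $1/m$ for every renewal arrival process.

The main obstacle is that the availabilities of waiting agents are correlated. Arnosti et al. (2026) overcome it for Poisson arrivals and exponential sojourn times by an argument based on the Slivnyak–Mecke formula, which is specific to Poisson processes. Mixtures add a second obstacle: an agent who has waited long is probably patient, so its value can rise with its age.

Our analysis never estimates an availability probability. We divide the surplus created by each arrival among the earlier agents, starting with the most recent. An agent then competes for surplus only with those who came after it, so its competition is weakest when it arrives. This lets us bound what is lost by matching an agent, after any history, in terms of the value of a new agent of the same type.

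### 1.1. Our Contributions

All ratios are long-run ratios. Sojourn times have finite means, and the algorithm knows the type, interarrival and sojourn distributions. This is more information than the algorithm of Li et al. uses, since it needs only the means of the sojourn times.

1. We design a deterministic algorithm that matches only on arrival. If each sojourn distribution is a mixture of at most $m$ new-better-than-used (NBU) distributions, its competitive ratio is at least $1/(\sqrt m+\sqrt2)^2$, and for $m=1$ it is at least $1/2$; see Theorem 1. Both bounds hold for every renewal arrival process. With one arrival per period, we obtain $1/2$ for fixed, geometric, binomial, Poisson and hypergeometric sojourn times; see Corollary 1.

2. For every interarrival distribution, no online algorithm can guarantee more than $1/(m+1)$, even when the classes are memoryless; see Theorem 2. We also show that if types are independent but their distribution is periodic, algorithms that match only on arrival cannot guarantee $1/2$; see Theorem 3.

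3. For arbitrary sojourn distributions, we determine what forecasts are worth. Consider a planner who knows all arrivals in advance and sees one of $m$ labels for each agent, arbitrarily correlated with that agent's sojourn time. Our algorithm, which sees no forecasts, earns at least $1/(m+1)$ of this planner's reward. This is optimal for every $m$; see Theorem 4.

### 1.2. Related Work

For Poisson arrivals and exponential sojourn times, Collina et al. (2020) obtained the ratio $1/8$, and Aouad and Sarıtaç (2022) approximated the optimal online policy. Kessel et al. (2022) proved that $1/2$ is optimal when only one type waits. The closest work to ours is Arnosti et al. (2026), who attain $1/2$ on general graphs in this model. Their dual algorithm assigns values to types through a fixed-point equation and ranks matches by reward minus values. Our algorithm has the same form, and our appendix borrows their idea of damping the fixed-point map. The division of surplus, the fixed-point equation and the dependence of prices on age are different. The separation of reward into prices and surplus comes from prophet inequalities (Kleinberg and Weinberg 2012, Gravin and Wang 2019).

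For general sojourn times, Li et al. (n.d.) proved the ratio $0.155$ under a variance condition. The journal version (Li et al. 2026) obtains $0.192$ when the variance is at most the squared mean, together with a hardness bound of $1/2$. That condition excludes every nontrivial mixture of exponentials. It also admits some distributions that are not NBU, so our ratio $1/2$ does not cover their whole class. Aveklouris et al. (2021) treat general patience in a large-market limit.

For a single item with a random horizon, no constant ratio is possible in general, while increasing hazard rates and some weaker conditions give $1/2$ (Hajiaghayi et al. 2007, Alijani et al. 2020, Giambartolomei et al. 2024). Our first hard instance combines the separated time scales of that literature with the example of Kessel et al. (2022). Akbarpour et al. (2020) study the value of departure information in an unweighted random-graph market.

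Ezra et al. (2020) prove a $1/2$ prophet inequality for vertex arrivals when the weight vectors revealed by different arrivals are independent. Theorem 3 shows that this constant fails when weights are instead functions of the independent types of both endpoints.

## 2. Preliminaries

There is a finite set $V$ of types with probabilities $p_x>0$. Matching an agent of type $x$ to a later agent of type $y$ earns $w_{xy}\ge0$. Our guarantees do not need symmetric weights, and our hard instances have them.

The time set $\mathbb T$ is either $\{0,1,2,\dots\}$ or $[0,\infty)$. Agent $i$ has type $X_i$, sojourn time $S_i\in\mathbb T$ and arrival time $t_i=G_1+\dots+G_i$. The pairs $(X_i,S_i)$ are i.i.d. The gaps $G_i\in\mathbb T$ are positive, i.i.d. and independent of these pairs. Unit gaps and exponential gaps give the two models of Li et al. Only agents $1,\dots,T$ take part, but we define the sequence for all $i\ge1$.

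Agent $i$ is present during $[t_i,t_i+S_i]$, and its *age* at time $t$ is $t-t_i$. Two present, unmatched agents can be matched irrevocably. Write
$$q_x(a)=\Pr[S_i\ge a\mid X_i=x],\qquad I_{ij}=\mathbf 1\{S_i\ge t_j-t_i\}\quad(i\le j).$$
We assume $\mathbb E S_i<\infty$. A renewal function grows at most linearly, so $\mathbb E\sum_{j>1}I_{1j}<\infty$.

**Patience classes.** A distribution with survival function $q$ is *NBU* if $q(a+b)\le q(a)q(b)$ for all $a,b\in\mathbb T$. An instance has *$m$ patience classes* if each $q_x$ can be written as $\sum_k\pi_{xk}q_{xk}$, with at most $m$ terms, positive weights $\pi_{xk}$ summing to one, and NBU survival functions $q_{xk}$. Algorithms do not observe classes.

**Competitive ratio.** An online algorithm knows the distributions and observes arrivals and departures as they occur. It learns of a departure only when it is too late to act. Let $\mathrm{ALG}_T$ be its expected reward, and let $\mathrm{OPT}_T$ be the expected weight of the best matching in hindsight. The competitive ratio on a family of instances is the infimum over the family of $\liminf_{T\to\infty}\mathrm{ALG}_T/\mathrm{OPT}_T$, with $0/0=1$.

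**Forecasts.** An *$m$-forecast* attaches a label $\sigma_i\in\{1,\dots,m\}$ to each agent, so that the triples $(X_i,S_i,\sigma_i)$ are i.i.d. and independent of the gaps. A *planner* sees all triples $(t_i,X_i,\sigma_i)$ in advance, observes departures online, and may match at any time. Let $\mathrm{OPT}^m_T$ be the supremum of its expected reward over all $m$-forecasts and planners. Clearly $\mathrm{OPT}^m_T\le\mathrm{OPT}_T$.

Online algorithms and planners do not anticipate departures. Formally, fix all other inputs, including labels and random bits. Changing $S_i$ from one value in $[a,\infty]$ to another then changes no action up to and including time $t_i+a$.

**Lemma 1.** *Fix all inputs except $S_i$. Let $A$ be the age at which $i$ is matched if it never leaves, with $A=\infty$ if it is never matched. For finite $S_i$, agent $i$ is matched if and only if $S_i\ge A$, and in that case it is matched at age $A$ to the same partner.*

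*Proof.* If $S_i\ge A$, the two runs agree through age $A$. Conversely, if $i$ is matched at an age $a\le S_i$, the runs agree through age $a$, so $A=a$. □

## 3. Price Benchmark

We bound $\mathrm{OPT}_T$ in terms of an arbitrary vector $\tau\in\mathbb R_{\ge0}^V$. For ages with $q_x(a)>0$, define
$$g_x(a)=\begin{cases}1,&\text{if }q_x\text{ is NBU},\\ 1/q_x(a),&\text{otherwise.}\end{cases}$$
In both cases $g_x$ is nondecreasing, $g_x(0)=1$, and for $a,b\in\mathbb T$,
$$g_x(a)\le 1/q_x(a),\qquad q_x(a+b)/q_x(a)\le g_x(a)\,q_x(b).\tag{1}$$

The *price* of an agent of type $x$ and age $a$ is $\tau_xg_x(a)$. Let
$$\varphi_{xy}(a)=\big(w_{xy}-\tau_xg_x(a)-\tau_y\big)^+$$
if $q_x(a)>0$, and let $\varphi_{xy}(a)=0$ otherwise. For $i<j$, define
$$u_{ij}=I_{ij}\,\varphi_{X_iX_j}(t_j-t_i),\qquad c_{ij}=\max_{i<l<j}u_{lj},\qquad s_{ij}=(u_{ij}-c_{ij})^+,\qquad z_j=\max_{i<j}u_{ij}.$$
Empty maxima are zero. We call $u_{ij}$ the *surplus* of the pair and $s_{ij}$ the *share* of $i$ in arrival $j$. These quantities ignore whether agents have been matched, so they do not depend on any algorithm. Set
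$$\Phi_x(\tau)=\mathbb E\Big[\sum_{j>1}s_{1j}\,\Big|\,X_1=x\Big],\qquad \bar\Phi=\sum_xp_x\Phi_x,\qquad \bar\tau=\sum_xp_x\tau_x .$$

The next two lemmas use only that $\varphi$ is bounded, nonnegative and nonincreasing in age. The first is the usual property of marginal contributions to a submodular function (Edmonds 1970).

**Lemma 2.** *We have $\sum_{i<j}s_{ij}=z_j$. Moreover, $\sum_{i\in B}s_{ij}\le\max_{i\in B}u_{ij}$ for every $B\subseteq\{1,\dots,j-1\}$.*

*Proof.* The nonempty intervals $(c_{ij},u_{ij}]$ partition $(0,z_j]$ and have lengths $s_{ij}$. Those with $i\in B$ lie in $(0,\max_{i\in B}u_{ij}]$. □

The distribution of $s_{ij}$ depends only on $j-i$. Hence, as $T\to\infty$,
$$\frac1T\,\mathbb E\sum_{j\le T}z_j=\frac1T\,\mathbb E\sum_{i<j\le T}s_{ij}=\sum_{r\ge1}\Big(1-\frac rT\Big)^+\mathbb E s_{1,1+r}\ \uparrow\ \bar\Phi.\tag{2}$$
The same averaging applies to any nonnegative array whose means depend only on $j-i$.

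The following lemma is the key step. Let $\mathcal F_n$ be generated by the types and arrival times of agents $1,\dots,n$ and the indicators $I_{ij}$ with $j\le n$.

**Lemma 3.** *Let $i\le n$. Almost surely on the event $I_{in}=1$,*
$$\mathbb E\Big[\sum_{j>n}s_{ij}\,\Big|\,\mathcal F_n\Big]\le g_{X_i}(t_n-t_i)\,\Phi_{X_i}.$$

*Proof.* Condition on $\mathcal F_n$, and write $x=X_i$ and $a=t_n-t_i$. For $j>n$, put
$$b_j=t_j-t_n,\qquad H_j=\big(\varphi_{xX_j}(b_j)-c_{nj}\big)^+ .$$
Since $\varphi$ is nonincreasing and $c_{ij}\ge c_{nj}$, we have $s_{ij}\le I_{ij}H_j$.

For fixed $x$, the pair $(b_j,H_j)$ depends only on the gaps, types and sojourn times of agents after $n$. These data are independent of $\mathcal F_n$ and $S_i$. Given them and $\mathcal F_n$, the probability that $I_{ij}=1$ is $q_x(a+b_j)/q_x(a)$. By (1),
$$\mathbb E\Big[\sum_{j>n}s_{ij}\,\Big|\,\mathcal F_n\Big]\le g_x(a)\sum_{j>n}\mathbb E\big[q_x(b_j)H_j\big].$$
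The last sum is the expected total share of agent $n$ when its type is $x$, which equals $\Phi_x$. □

**Lemma 4.** *The following hold for every $\tau\ge0$ and every $T$.*

*(a) With one patience class, $\mathrm{OPT}_T/T\le\bar\tau+\bar\Phi$.*

*(b) With $m$ patience classes, for every $\delta>0$,*
$$\mathrm{OPT}_T/T\le\big(1+(1+\delta)m\big)\bar\tau+(1+2/\delta)\bar\Phi .$$

*Proof.* (a) Every feasible pair $i<j$ satisfies $w_{X_iX_j}\le\tau_{X_i}+\tau_{X_j}+z_j$. Sum over an optimal matching and use (2).

(b) We introduce a second set of prices, which depend on the hidden classes, and compare its surplus with that of the first.

Give each agent a class $K_i$. Given $X_i=x$, the class is $k$ with probability $\pi_{xk}$, and $S_i$ then has survival function $q_{xk}$. Define
$$\theta_{xk}=\mathbb E\,q_{xk}(G_1),\qquad \beta_{xk}=\frac{\theta_{xk}}{1+\delta},\qquad \rho_{xk}=\frac{\tau_x}{\pi_{xk}\beta_{xk}} .$$
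If $\theta_{xk}=0$, agents of that class almost surely see no later arrival and have no shares. We then put $\rho_{xk}=0$.

Regard the pairs $(x,k)$ as the types of a refined instance, all of whose sojourn distributions are NBU. Define $u'_{ij}$, $s'_{ij}$ and $z'_j$ as before, using $(w_{xy}-\rho_{xk}-\tau_y)^+$ in place of $\varphi$. Lemmas 2 and 3 apply to these quantities with $g\equiv1$.

Every feasible pair $i<j$ has $I_{i,i+1}=1$, and therefore
$$w_{X_iX_j}\le I_{i,i+1}\,\rho_{X_iK_i}+\tau_{X_j}+z'_j .$$
Given $X_i=x$, the first term has mean $\sum_k\pi_{xk}\theta_{xk}\rho_{xk}\le(1+\delta)m\tau_x$. Summing over an optimal matching and using (2) for the refined instance gives
$$\mathrm{OPT}_T/T\le\big(1+(1+\delta)m\big)\bar\tau+\mathbb E\sum_{j>1}s'_{1j}.\tag{3}$$

Call a pair $i<j$ *early* if $q_{X_iK_i}(t_j-t_i)\ge\beta_{X_iK_i}>0$. For an early pair with $(X_i,K_i)=(x,k)$ and $a=t_j-t_i$,
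$$\tau_xg_x(a)\le\frac{\tau_x}{q_x(a)}\le\frac{\tau_x}{\pi_{xk}q_{xk}(a)}\le\rho_{xk},$$
so $u'_{ij}\le u_{ij}$. By Lemma 2, $\sum_{i:(i,j)\text{ early}}s'_{ij}\le z_j$. Averaging as in (2) yields
$$\mathbb E\sum_{j:(1,j)\text{ early}}s'_{1j}\le\bar\Phi.\tag{4}$$

It remains to show that early pairs carry enough of the shares. Condition on $(X_1,K_1)=(x,k)$ with $\theta_{xk}>0$, and drop the subscripts from $q_{xk},\theta_{xk},\beta_{xk},\rho_{xk}$. Let $N$ be the first $j>1$ for which $(1,j)$ is not early. It is almost surely finite and depends only on the gaps, so
$$\Pr[I_{1N}=1]=\mathbb E\,q(t_N-t_1)\le\beta .$$
Split the finite quantity $F=\mathbb E\sum_{j>1}s'_{1j}$ as $F_<+F_=+F_>$, according to whether $j<N$, $j=N$ or $j>N$. Put $h=\sum_yp_y(w_{xy}-\rho-\tau_y)^+$.

Lemma 3, applied on each event $\{N=n,\ I_{1n}=1\}$, gives $F_>\le\beta F$. The type $X_N$ has distribution $p$ and is independent of $I_{1N}$, so $F_=\le\mathbb E u'_{1N}\le\beta h$.

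For $F_<$ we keep only the term $j=2$, for which $s'_{12}=u'_{12}$. Let $Q=q(G_2)$. Since $0\le Q\le1$, we have $Q-\beta\le(1-\beta)Q\,\mathbf 1\{Q\ge\beta\}$. Thus
$$F_<\ge h\,\mathbb E\big[Q\,\mathbf 1\{Q\ge\beta\}\big]\ge h\,\frac{\theta-\beta}{1-\beta}=\frac{\delta\beta h}{1-\beta}.$$
Together these bounds give $(1-\beta)F\le F_<+(1-\beta)F_</\delta$. As $\beta\le1/(1+\delta)$,
$$F\le\Big(\frac1{1-\beta}+\frac1\delta\Big)F_<\le\Big(1+\frac2\delta\Big)F_< .$$
Average over $(x,k)$ and combine with (3) and (4). □

## 4. Approximation Algorithm

We choose the initial price of each type to equal its expected total share.

**Lemma 5.** *There is a vector $\tau\ge0$ with $\Phi(\tau)=\tau$.*

*Proof.* Each $s_{1j}$ is continuous in $\tau$ and is at most $I_{1j}\max_{x,y}w_{xy}$. By dominated convergence, $\Phi$ is continuous and bounded on $\mathbb R^V_{\ge0}$. It therefore maps a large cube into itself, and Brouwer's theorem applies. □

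**Algorithm 1** Price($\tau$)

```
Input: Online arrivals of agents
Parameter: Price vector τ, by default a fixed point from Lemma 5
1: for each arriving agent j do
2:     B := the earlier agents who are present and unmatched;
3:     if u_ij > 0 for some i in B then
4:         Match j to the latest i in B that maximizes u_ij;
5:     end if
6: end for
```

The algorithm uses neither $m$ nor a decomposition into classes. Appendix A shows how to compute nearly balanced prices when there is one arrival per period and sojourn times are bounded.

### 4.1. Analysis

An agent's shares are covered by the algorithm's surplus until the agent is matched. Its price then covers the shares still to come.

**Lemma 6.** *For every $\tau\ge0$, Algorithm 1 satisfies*
$$\liminf_{T\to\infty}\mathrm{ALG}_T/T\ge\sum_xp_x\min\{\tau_x,\Phi_x(\tau)\}.$$

*Proof.* Let $N_i$ be the index of the arrival at which $i$ is matched, with $N_i=\infty$ if there is none. Thus $N_i=i$ if $i$ is matched on its own arrival.

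Each match earns the two current prices plus its surplus. By Lemma 2, the surplus earned at arrival $j$ is at least $\sum_{i<j:\,N_i\ge j}s_{ij}$. This also holds when no match is made, since the sum is then zero. Hence the total reward is at least
$$\sum_{i\le T}\Big(\mathbf 1\{N_i<\infty\}\,\tau_{X_i}g_{X_i}(t_{N_i}-t_i)+\sum_{i<j\le\min\{N_i,T\}}s_{ij}\Big).\tag{5}$$

Choose $\lambda_x\in[0,1]$ with $\lambda_x\Phi_x=\min\{\tau_x,\Phi_x\}$. The event $\{N_i=n\}$ belongs to $\mathcal F_n$ and implies $I_{in}=1$. Lemma 3 therefore gives
$$\mathbb E\big[\mathbf 1\{N_i=n\}\,\tau_{X_i}g_{X_i}(t_n-t_i)\big]\ge\mathbb E\Big[\mathbf 1\{N_i=n\}\,\lambda_{X_i}\sum_{j>n}s_{ij}\Big].$$
Substituting in (5), we obtain $\mathrm{ALG}_T\ge\mathbb E\sum_{i<j\le T}\lambda_{X_i}s_{ij}$. Averaging as in (2) completes the proof. □

We can now prove the main guarantee.

**Theorem 1.** *For every interarrival distribution, the competitive ratio of Algorithm 1 is at least $1/(\sqrt m+\sqrt2)^2$ on instances with $m$ patience classes. On instances with one patience class it is at least $1/2$.*

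*Proof.* At a fixed point, $\bar\Phi=\bar\tau$, and Lemma 6 gives $\liminf\mathrm{ALG}_T/T\ge\bar\tau$. With one class, Lemma 4(a) gives $\mathrm{OPT}_T/T\le2\bar\tau$. With $m$ classes, Lemma 4(b) with $\delta=\sqrt{2/m}$ gives
$$\mathrm{OPT}_T/T\le\big(m+2\sqrt{2m}+2\big)\bar\tau=(\sqrt m+\sqrt2)^2\,\bar\tau .\qquad\square$$

### 4.2. Specific Distributions

If $\log q$ is concave on $\mathbb T$, then it is subadditive because $q(0)=1$. So every distribution with a nondecreasing hazard rate is NBU. This includes all log-concave densities and probability mass functions.

**Corollary 1.** *With one arrival per period, Algorithm 1 is $1/2$-competitive if each sojourn distribution is single-point, geometric, binomial, Poisson or hypergeometric. With any renewal arrivals in continuous time, it is $1/2$-competitive if each is single-point, uniform, or gamma or Weibull with shape at least one.*

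A hyperexponential distribution with $m$ phases is a mixture of $m$ exponentials. A Coxian distribution with $m$ phases is a mixture of $m$ sums of independent exponentials, each of which has a log-concave density.

**Corollary 2.** *Suppose each sojourn distribution is hyperexponential or Coxian with at most $m$ phases, or has at most $m$ support points. Then Algorithm 1 is $1/(\sqrt m+\sqrt2)^2$-competitive under any renewal arrivals, for all values of the parameters.*

## 5. Hardness Results

We first show that the leading term $1/m$ and the constant $1/2$ in Theorem 1 are optimal. The bound holds even against the weaker benchmark $\mathrm{OPT}^m_T$, and it applies to algorithms that delay matches.

**Theorem 2.** *Fix an interarrival distribution, $m\ge1$ and $\alpha>1/(m+1)$. There is an instance on which every online algorithm has*
$$\limsup_{T\to\infty}\mathrm{ALG}_T/\mathrm{OPT}^m_T<\alpha .$$
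*One type has a mixture of $m$ exponential sojourn distributions (geometric in discrete time), and all other types have sojourn time zero.*

*Proof.* Fix $\varepsilon\in(0,1)$, and let $\pi_1,\dots,\pi_m$ be probabilities with $\pi_{k+1}=\varepsilon\pi_k$. Let $M$ be a large integer. Constants in $O(\cdot)$ may depend on $m$ and $\varepsilon$. Put $d_k=M^{2k}$ and $\theta_k=d_k/(1+d_k)$. Since gaps are positive, there are $\mu_1>\dots>\mu_m>0$ with $\mathbb Ee^{-\mu_kG_1}=\theta_k$. The instance is as follows.

- Type $0$ has probability $p_0=M^{-2m-2}$ and survival function $q(a)=\sum_k\pi_ke^{-\mu_ka}$ on $\mathbb T$.
- Type $k\in\{1,\dots,m\}$ has probability $p_k=M^{1-2k}$ and weight $w_k=1/\pi_k$ with type $0$.
- Type $*$ has probability $p_*=M^{-2m-2}$ and weight $w_*=1/(\pi_mp_*d_m)$ with type $0$.
- A dummy type takes the remaining probability. All other weights are zero, and only type $0$ waits.

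Fix an agent of type $0$. Let $Y_n$ be the type of the $n$th later arrival and $A_n$ the agent's age at that arrival, with $A_0=0$. Note that $\sum_{n\ge1}\mathbb Ee^{-\mu_kA_n}=d_k$.

*The online reward.* We may assume that no match of weight zero is made. Let $N$ be the later arrival to which the agent is matched if it never leaves. If there is none, put $N=A_N=\infty$ and count zero reward. Then $N$ is a stopping time for the data of the other agents and the algorithm's random bits. By Lemma 1, the agent's expected reward is $\mathbb E[q(A_N)w_{Y_N}]$.

If $Y_N=k$, the classes $l\ge k$ contribute at most $e^{-\mu_mA_N}/(1-\varepsilon)$ to $q(A_N)w_k$. If $Y_N=*$, we separate class $m$ from the others. In all cases,
$$q(A_N)w_{Y_N}\le\frac{e^{-\mu_mA_N}}{1-\varepsilon}+\sum_{n\le N}\mathbf 1\{Y_n=*\}\,\pi_mw_*e^{-\mu_mA_n}+R,\tag{6}$$
where $R=0$ if $m=1$, and otherwise
$$R=\sum_{n\ge1}\Big(\sum_{k=2}^m\mathbf 1\{Y_n=k\}\,w_ke^{-\mu_{k-1}A_n}+\mathbf 1\{Y_n=*\}\,w_*e^{-\mu_{m-1}A_n}\Big).$$
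For $m\ge2$ we have $\mathbb ER=\sum_{k\ge2}p_kd_{k-1}/\pi_k+d_{m-1}/(\pi_md_m)=O(1/M)$.

The event $\{N\ge n\}$ is independent of the $n$th gap and type, and $\pi_mw_*p_*\theta_m=1-\theta_m$. So the middle term of (6) has mean
$$\mathbb E\sum_{n\le N}(1-\theta_m)e^{-\mu_mA_{n-1}}=\mathbb E\sum_{n\le N}\big(e^{-\mu_mA_{n-1}}-e^{-\mu_mA_n}\big)=1-\mathbb Ee^{-\mu_mA_N}.$$
It follows that $\mathrm{ALG}_T\le p_0T\big(1/(1-\varepsilon)+O(1/M)\big)$.

*The planner's reward.* Label each agent of type $0$ by its class. Its *window* consists of the next $L=M^{2m+1}$ arrivals. The planner serves it only if the window lies within the horizon and contains no agent of type $0$, so the windows used are disjoint. If the label is $m$ and the window contains type $*$, the agent waits for the first such arrival. Otherwise, an agent with label $k$ waits for the first arrival of type $k$ in its window.

An agent of class $k$ survives until the first later arrival of type $k$ with probability
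$$\sum_{n\ge1}p_k(1-p_k)^{n-1}\theta_k^n=\frac{p_kd_k}{1+p_kd_k}=\frac M{M+1}.$$
The window lacks type $k$ with probability at most $e^{-M^2}$, and it contains type $0$ or $*$ with probability at most $2/M$. Hence each class contributes $\pi_kw_k(1-O(1/M))=1-O(1/M)$ through matches with type $k$. Matches with type $*$ add at least
$$\pi_mw_*p_*(1-2/M)\sum_{n\le L}\theta_m^n=(1-2/M)(1-\theta_m^L)=1-O(1/M).$$
Thus $\mathrm{OPT}^m_T\ge p_0(T-L)\big(m+1-O(1/M)\big)$. Take $\varepsilon$ small and then $M$ large. □

Lemma 3 uses the fact that the future has the same distribution after every arrival. We next show that independence of the types is not enough. The margin below $1/2$ is small, and we have not optimized it.

**Theorem 3.** *Suppose one agent arrives per period, with independent types whose distribution repeats every seven periods. There is an instance with fixed sojourn times on which every online algorithm that matches a pair only when its later member arrives has competitive ratio below $0.49992$.*

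*Proof.* Each agent stays until the end of its block of seven periods, so it suffices to consider one block. The types are given below. Any remaining probability goes to dummy types.

| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Type | $\mathsf a$ | $\mathsf b$ | $\mathsf c$ or $\mathsf c'$ | $\mathsf d$ | $\mathsf e$ | $\mathsf f$ or $\mathsf f'$ | $\mathsf h$ |
| Probability | $1$ | $1$ | $\frac12,\ \frac12$ | $\frac16$ | $1$ | $\frac1{60},\ \frac{59}{60}$ | $\varepsilon$ |

The nonzero weights are
$$w_{\mathsf{ab}}=1,\quad w_{\mathsf{ac}'}=2,\quad w_{\mathsf{ad}}=12,\quad w_{\mathsf{ce}}=708,$$
$$w_{\mathsf{cf}'}=w_{\mathsf c'\mathsf f}=w_{\mathsf{df}}=720,\qquad w_{\mathsf{ch}}=w_{\mathsf{fh}}=720/\varepsilon .$$

We compute the best online value by backward induction. Call an agent *free* if it has arrived and is unmatched. Period 7 is worth $720$ if $\mathsf c$ or $\mathsf f$ is free.

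Suppose $\mathsf c$ arrived. Matching it to $\mathsf e$ yields $708+720/60=720$ from period 5 on. Keeping it yields $720$, plus another $720$ if $\mathsf f$ arrives and $\mathsf d$ is free. So the value after period 4 is $720+12\cdot\mathbf 1\{\mathsf d\text{ free}\}$. An arriving $\mathsf d$ is therefore worth $12$ whether or not it is matched to $\mathsf a$, and the value of this branch is $722$.

Suppose $\mathsf c'$ arrived. Every useful edge after period 4 contains $\mathsf f$, so the value then is $12$. A free $\mathsf a$ adds $2$, either by matching $\mathsf c'$ or by waiting for $\mathsf d$. The value of this branch is $12+2\cdot\mathbf 1\{\mathsf a\text{ free}\}$.

Hence the value after period 2 is $367+\mathbf 1\{\mathsf a\text{ free}\}$, and the value of the block is $368$.

In hindsight, the event that $\mathsf h$ arrives contributes at least $720(\frac12+\frac1{120})=366$. When $\mathsf h$ does not arrive, use the following matchings.

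| Types | Probability | With $\mathsf d$ | Without $\mathsf d$ | Mean weight |
|---|---|---|---|---|
| $\mathsf c,\mathsf f'$ | $59/120$ | $\mathsf{cf}',\mathsf{ad}$ | $\mathsf{cf}',\mathsf{ab}$ | $722+5/6$ |
| $\mathsf c,\mathsf f$ | $1/120$ | $\mathsf{ce},\mathsf{ab},\mathsf{df}$ | $\mathsf{ce},\mathsf{ab}$ | $829$ |
| $\mathsf c',\mathsf f'$ | $59/120$ | $\mathsf{ad}$ | $\mathsf{ac}'$ | $11/3$ |
| $\mathsf c',\mathsf f$ | $1/120$ | $\mathsf c'\mathsf f,\mathsf{ad}$ | $\mathsf c'\mathsf f,\mathsf{ab}$ | $722+5/6$ |

Their expected weight is $370+23/180$. The ratio is therefore at most
$$\frac{368}{366+(1-\varepsilon)(370+23/180)},$$
which is below $0.49992$ for small $\varepsilon$. □

## 6. Extending the Analysis to Arbitrary Sojourn Times

Theorem 2 rules out a constant ratio against $\mathrm{OPT}_T$ when the sojourn distributions are unrestricted. We now leave them unrestricted and limit what the benchmark knows about each departure. The answer is then exact.

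**Theorem 4.** *Fix any interarrival distribution. For all sojourn distributions with finite means, and for all $m\ge1$ simultaneously, Algorithm 1 satisfies*
$$\liminf_{T\to\infty}\mathrm{ALG}_T/\mathrm{OPT}^m_T\ge\frac1{m+1}.$$
*For no $m$ can an online algorithm guarantee a larger constant.*

*Proof.* Fix an $m$-forecast and a planner. Let $C_i=\tau_{X_i}/q_{X_i}(a)$ if the planner matches $i$ at age $a$, and let $C_i=0$ if it does not match $i$.

Suppose it matches $i<j$ at a time $t\ge t_j$. By (1) and the monotonicity of survival functions,
$$w_{X_iX_j}\le\tau_{X_i}g_{X_i}(t_j-t_i)+\tau_{X_j}+z_j\le C_i+C_j+z_j .$$

Condition on all inputs except $(S_i,\sigma_i)$, and let $x=X_i$. For each possible label $k$, Lemma 1 gives an age $a_k$ such that, when $\sigma_i=k$, agent $i$ is matched exactly if $S_i\ge a_k$, and then at age $a_k$. Labels with $q_x(a_k)=0$ almost surely produce no match. Hence the conditional mean of $C_i$ is
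$$\tau_x\sum_{k:\,q_x(a_k)>0}\frac{\Pr[\sigma_i=k,\ S_i\ge a_k\mid X_i=x]}{q_x(a_k)}\le m\tau_x .$$
Summing over agents and using (2), we obtain for every $\tau\ge0$
$$\mathrm{OPT}^m_T/T\le m\bar\tau+\bar\Phi.\tag{7}$$
At a fixed point the right side is $(m+1)\bar\tau$, and Lemma 6 gives the guarantee. Optimality follows from Theorem 2. □

## 7. Conclusions and Future Work

With $m$ hidden NBU patience classes, the optimal long-run competitive ratio is $(1+o(1))/m$ under every renewal arrival process, and it is exactly $1/2$ for one class. For arbitrary sojourn distributions with finite means, foresight of arrivals together with an $m$-valued departure forecast is worth a factor of exactly $m+1$ in the worst case. One algorithm attains all three bounds.

For fixed $m\ge2$, we have not determined the exact ratio against the hindsight optimum, which lies between $1/(\sqrt m+\sqrt2)^2$ and $1/(m+1)$. We also do not know whether algorithms that delay matches can recover $1/2$ in the setting of Theorem 3.

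## References

Akbarpour, M., S. Li, S. Oveis Gharan. 2020. Thickness and information in dynamic matching markets. *Journal of Political Economy*, 128 (3), 783-815.

Alijani, R., S. Banerjee, S. Gollapudi, K. Munagala, K. Wang. 2020. Predict and match: Prophet inequalities with uncertain supply. arXiv:2001.06779.

Aouad, A., Ö. Sarıtaç. 2022. Dynamic stochastic matching under limited time. *Operations Research*, 70 (4).

Arnosti, N., R. Niazadeh, P. Nuti, F. Simon. 2026. Dynamic matching with abandonment: Optimal guarantees via static priority policies. arXiv:2610.12991.

Aveklouris, A., L. DeValve, M. Stock, A. R. Ward. 2021. Matching impatient and heterogeneous demand and supply. arXiv:2102.02710.

Collina, N., N. Immorlica, K. Leyton-Brown, B. Lucier, N. Newman. 2020. Dynamic weighted matching with heterogeneous arrival and departure rates. *WINE*, 17-30.

Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 69-87.

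Ezra, T., M. Feldman, N. Gravin, Z. G. Tang. 2020. Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models. arXiv:2002.09807.

Giambartolomei, G., F. Mallmann-Trenn, R. Saona. 2024. IID prophet inequality with random horizon: Going beyond increasing hazard rates. arXiv:2407.11752.

Gravin, N., H. Wang. 2019. Prophet inequality for bipartite matching: Merits of being simple and non adaptive. arXiv:1902.06243.

Hajiaghayi, M. T., R. Kleinberg, T. Sandholm. 2007. Automated online mechanism design and prophet inequalities. *AAAI*.

Huang, Z., N. Kang, Z. G. Tang, X. Wu, Y. Zhang, X. Zhu. 2020. Fully online matching. *Journal of the ACM*, 67 (3), 17:1-17:25.

Karp, R. M., U. V. Vazirani, V. V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. *STOC*, 352-358.

Kessel, K., A. Shameli, A. Saberi, D. Wajc. 2022. The stationary prophet inequality problem. *EC*.

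Kleinberg, R., S. M. Weinberg. 2012. Matroid prophet inequalities. *STOC*.

Li, Z., H. Wang, Z. Yan. n.d. A distribution-free algorithm for fully online matching with stochastic arrivals and departures. Manuscript. Conference version in *AAAI* 2023, 12014-12021.

Li, Z., H. Wang, Z. Yan. 2026. Fully online matching with general stochastic arrivals and departures. *Operations Research*, 74 (2), 752-769.

## Appendix

### A. Computing the Prices

**Proposition 1.** *Suppose there is one arrival per period and sojourn times are at most an integer $\Delta\ge1$. For $\varepsilon\in(0,1/2)$, one can compute prices for which the guarantees of Theorems 1 and 4 hold up to a factor $1-2\varepsilon$, using a number of arithmetic operations polynomial in $|V|$, $\Delta$ and $1/\varepsilon$.*

*Proof.* Given $X_j$, the surpluses $u_{ij}$ for different $i$ are independent. Hence
$$\Phi_x(\tau)=\sum_{a=1}^{\Delta}q_x(a)\sum_yp_y\int_0^{\varphi_{xy}(a)}\prod_{b=1}^{a-1}\Big(1-\sum_vp_vq_v(b)\,\mathbf 1\{\varphi_{vy}(b)>r\}\Big)\,dr .$$
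Each integrand has at most $|V|\Delta$ jumps, so $\Phi$ can be evaluated in polynomially many operations.

Let $\|\tau\|=\sum_xp_x|\tau_x|$ and $\eta=1/(\Delta+2)$. Consider the map
$$\Psi(\tau)=\big(1-\eta(1+\varepsilon)\big)\tau+\eta\,\Phi(\tau)$$
from the nonnegative orthant to itself. It is continuous and piecewise affine. We show that it is a contraction.

With $j=\Delta+1$, stationarity gives $p_x\Phi_x=\mathbb E\sum_{i<j}\mathbf 1\{X_i=x\}s_{ij}$. In a given realization, let $i_1>i_2>\cdots$ be the agents with positive shares in $j$. This list is locally constant for $\tau$ outside finitely many hyperplanes. The shares are $s_{i_1j}=u_{i_1j}$ and $s_{i_rj}=u_{i_rj}-u_{i_{r-1}j}$ for $r\ge2$. Raising $\tau_v$ therefore has two effects:

- Each listed agent $i$ of type $v$ loses share at rate $g_v(j-i)$, and the next listed agent, if any, gains at that rate.
- If $X_j=v$, the first listed agent loses share at rate one.

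So column $v$ of the Jacobian of $(p_x\Phi_x)_x$ is $-A_ve_v$ plus a vector of $\ell_1$ norm at most $A_v+p_v$. Here $e_v$ is the unit vector and, by (1), $0\le A_v\le\Delta p_v$. Since $p_v(1-\eta(1+\varepsilon))\ge\eta A_v$, the corresponding column for $(p_x\Psi_x)_x$ has $\ell_1$ norm at most
$$p_v\big(1-\eta(1+\varepsilon)\big)-\eta A_v+\eta(A_v+p_v)=(1-\eta\varepsilon)p_v .$$
Thus $\Psi$ contracts $\|\cdot\|$ by the factor $1-\eta\varepsilon$.

Start from zero and apply $\Psi$ a total of $n=\lceil(\eta\varepsilon)^{-1}\ln(1/(\eta\varepsilon))\rceil$ times, obtaining $\tau$. Then
$$\|\Phi(\tau)-(1+\varepsilon)\tau\|=\|\Psi(\tau)-\tau\|/\eta\le(1-\eta\varepsilon)^n\|\Phi(0)\|\le\eta\varepsilon\|\Phi(0)\|.$$

Let $U=\sum_xp_x\max\{\tau_x,\Phi_x(\tau)\}$. Setting all prices to zero raises $z_j$ by at most the sum of the prices of the agents present, including $j$. That sum has mean at most $(\Delta+1)\bar\tau$, so
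$$\|\Phi(0)\|\le\bar\Phi+(\Delta+1)\bar\tau\le U/\eta .$$
It follows that $\|\Phi(\tau)-\tau\|\le2\varepsilon U$, and Lemma 6 gives $\liminf\mathrm{ALG}_T/T\ge(1-2\varepsilon)U$. Since $\bar\tau\le U$ and $\bar\Phi\le U$, Lemma 4 and (7) give the claimed ratios. □
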